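# The Capacity of Multi-tile In-memory Training on Faulty and Mismatched Analog Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-tile residual learning builds a precise weight from several arrays of few-state analog devices. Its known guarantee concerns identical, working devices, whereas fabricated devices have unknown levels and some are stuck. We determine the best precision per tile for an arbitrary population of finite-state devices. If $K$ is the number of states of a random device, the optimal squared training error with $N$ devices per weight is $\exp(-2N(\mathbb E\ln K+o(1)))$ on large arrays. The lower bound holds for every read-out and every algorithm, even with a complete map of the devices. The upper bound uses a fixed linear read-out and an algorithm that never reads, resets or calibrates a device. If reads are allowed, the same exponent is attained with the sample complexity of digital training, up to a constant factor. Existing designs fall short. At any positive rate of stuck devices, geometric gains leave an error independent of $N$, and entrywise tile-by-tile correction cannot beat $\exp(-\Theta(\sqrt N))$ with any gains.

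## 1 Introduction

Analog in-memory computing (AIMC) stores weights as conductances in crossbar arrays, called tiles, and multiplies by them in place. Training on this hardware means finding

$$W^*:=\arg\min_{W\in\mathbb R^{D\times D}}f(W)\tag{1}$$

from stochastic gradients, while changing the weights only by electrical pulses. The devices that are easiest to manufacture hold only a few conductance states.

Li et al. (2025) address this with the composite weight $\overline W=\sum_i\gamma^iW^{(i)}$, in which each tile learns what the coarser tiles missed. For strongly convex $f$, they bound the squared error by order $\gamma^{2N/3}$. In their simulations, the best $\gamma$ is close to the reciprocal of the number of states.

A fabricated array has no single number of states. Levels and pulse responses vary between devices, and some devices do not move at all. This paper asks how much precision a tile of such devices can supply. We measure the final weight by

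$$\mathcal E:=D^{-2}\,\mathbb E\|\overline W-W^*\|^2,$$

where $\|\cdot\|$ is the Frobenius norm and the expectation includes fabrication.

### 1.1 Main results

**Q1)** *Does the error of residual learning still decay exponentially when a few devices are stuck?*

It does not. Finer tiles lack the range to cancel a stuck device in a coarse tile. Slower decay of the gains restores the range but loses resolution. For tile-by-tile correction, the best compromise yields only $\Theta(\sqrt N)$ bits from $N$ tiles.

**Q2)** *How much precision can a tile contribute in any design, and can training obtain all of it?*

The answer is the **capacity** $C:=\mathbb E\ln K$. Error $O(\gamma^{2N})$ is achievable for every $\gamma$ above

$$\gamma_*:=e^{-C},$$

and for no $\gamma$ below it. Thus the critical scaling factor is the reciprocal of the *geometric mean* of the number of states. The positions of the levels, the asymmetry of the pulses and the values of the stuck devices do not affect it.

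The table summarizes the results when a device is stuck at each end of its range with probability $p$. The last column gives the attainable precision $\frac12\log_2(1/\mathcal E)$ for 16-state devices, 1% of which are stuck.

| Read-out | Algorithm | Error $\mathcal E$ | Bits for large $N$ |
|---|---|---|---|
| $\sum_i\gamma^iW^{(i)}$, $\gamma\le1/2$ | any | $\ge p$ | at most $3.83$ |
| $\sum_ia_iW^{(i)}$, best gains | tile by tile | $e^{-\Theta(\sqrt N)}$ | $\Theta(\sqrt N)$ |
| $\sum_ia_iW^{(i)}$, any gains | any | $\ge p^{\lceil N/2\rceil}$ | at most $1.92N$ |
| arbitrary | any | $\ge\frac2{\pi e}e^{-2CN}$ | at most $3.96N+O(1)$ |
| **this paper, linear** | **Algorithm 1** | $e^{-2(C-o(1))N}$ | $(3.96-o(1))N$ |

**Our contributions.**

- **C1)** We prove the limits of entrywise composite weights (Theorem 1) and a lower bound for all designs (Theorem 2).
- **C2)** We introduce *coded residual learning*, which attains capacity using only random pulses and stochastic gradients (Theorem 3).
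- **C3)** We show that, with reads, capacity and the optimal sample complexity are attained together, without a digital copy of the weights (Theorem 4).

### 1.2 Related works

**Gradient-based training on AIMC hardware.** Gokmen and Vlasov (2016) introduced pulsed training, and Gokmen and Haensch (2020) added a second array to counter asymmetry. Wu et al. (2025, 2026) analyze two-array residual learning for general response functions. Xiao et al. (2026) treat an unknown symmetric point. These analyses use continuous conductances and positive responses, so they exclude stuck devices.

**Low-precision computing.** Bit slicing (Le Gallo et al., 2022) and residual programming (Song et al., 2024) store a given matrix in several arrays. James and Chua (2021) combine devices to multiply the number of levels, and Luu et al. (2019) use mismatch to raise converter resolution. Faults have been treated by regrouping devices (Jeon et al., 2025), by matrix factorization (Xu et al., 2025), and by replication (Fang and Wang, 2026). Karfakis and Gupta (2026) use rotations to reduce device error in inference. Roth (2019) corrects crossbar outputs with a digital decoder.

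**Coding for defective memories.** The rate $\mathbb E\ln K$ is classical for data storage when the encoder knows the defects and a nonlinear decoder inspects every device (Kuznetsov and Tsybakov, 1974; Gel'fand and Pinsker, 1980; Heegard and El Gamal, 1983). Our construction is a concatenation in the sense of Forney (1966). Its inner part adapts the random-translate argument for subset sums of Lueker (1998). Its outer part uses the subspaces of Kashin (1977), which Lyubarskii and Vershynin (2010) applied to robust quantization. Randomizing a component until a feedback signal is acceptable goes back to Ashby (1952).

**Contribution relative to prior works.** In-memory training lacks the resources of the storage problem. Its decoder is a fixed sum of currents, the device levels are unknown, and the target is visible only through noisy gradients. We show that these restrictions cost nothing in the exponent. To our knowledge, neither the exact exponent for such populations nor the $\sqrt N$ barrier was known.

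## 2 Limits of Training on Non-Ideal AIMC Hardware

**Finite-state devices.** A device has a finite set of levels $\Lambda\subset[-1,1]$, an initial level, and two Markov kernels on $\Lambda$ describing positive and negative pulses. These data form its *type*. We write $K=|\Lambda|$, so a stuck device has $K=1$. Li et al. (2025) model limited states by additive noise in a continuous recursion; we keep the finite set itself.

A *shake* is a fixed number of pulse slots, each independently positive, negative or empty with probability $1/3$.

**Assumption 1 (Device population).** Types are independent and identically distributed, with $C=\mathbb E\ln K>0$. For some $\nu>0$, a shake takes a device from any of its levels to any prescribed one with probability at least $\nu$. Devices are shaken independently.

For example, suppose $K\le K_{\max}$ and a pulse moves a device to the adjacent level in its direction, if there is one, with probability at least $q_{\min}$. Then $K_{\max}$ slots give $\nu=(q_{\min}/3)^{K_{\max}}$. No symmetry is required. The designer knows the distribution of types, but no individual type.

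**Entrywise composite weights.** Consider $\overline W=\sum_{i=1}^Na_iW^{(i)}$ with fixed real gains. Call an assignment of levels *sequential* if, for every $i$, the final values of tiles $1,\dots,i$ are jointly independent of the types in the later tiles. The nested problem (4) of Li et al. (2025), solved over the attainable levels, gives a sequential assignment.

**Theorem 1 (Limits of entrywise composition).** *Suppose a device is stuck at $+1$ with probability $p$ and at $-1$ with probability $p$, where $0<p<1/2$. Let $W^*$ have entries $\pm1$.*

*(a) If some $k$ tiles carry at least half of $\sum_i|a_i|$, every algorithm has $\mathcal E\ge p^k$. In particular, $\mathcal E\ge p$ when $a_i\propto\gamma^i$ with $\gamma\le1/2$, and $\mathcal E\ge p^{\lceil N/2\rceil}$ for all gains.*

*(b) For all gains, every sequential assignment has $\mathcal E\ge(p/16)^{\lceil\sqrt N\rceil}$. If the remaining devices have $\pm1$ among their levels, suitable gains and a sequential assignment achieve $e^{-\Omega(\sqrt N)}$.*

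**Arbitrary designs.** The next bound allows unlimited digital memory during training and full knowledge of the types. It requires only that the final weight be a function of the final device levels. That function may be nonlinear and may depend on the types.

**Theorem 2 (Lower bound).** *For every design with at most $ND^2$ devices and $T$ stochastic gradients, there is $W^*\in[-1,1]^{D\times D}$ such that, for $f(W)=\frac\mu2\|W-W^*\|^2$ with gradient noise $\mathcal N(0,\sigma^2I)$,*

$$\mathcal E\ge\frac2{\pi e}\max\Big\{e^{-2CN},\ \Big(1+\frac{\mu^2T}{3\sigma^2}\Big)^{-1}\Big\}.$$

Both theorems are proved in Appendix A.

## 3 Coded Residual Learning on Non-Ideal Hardware

### 3.1 Coded residual learning formulation

We use tiles of size $n\times n$, with $n$ slightly larger than $D$, and put $M:=n^2$. The tiles form $J$ *stages* of $m$ tiles each. Define

$$X^{(s)}:=\sum_{i=1}^ma_iW^{(s,i)},\qquad \overline W:=\sum_{s=0}^{J-1}\lambda_s\,\Phi X^{(s)},\qquad \Phi X:=AXA^\top.\tag{2}$$

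Here $\|a\|_1\le1$, the scales $\lambda_s$ decrease geometrically, and the *mixer* $A\in\mathbb R^{D\times n}$ is fixed.

The $m$ devices at position $j$ of a stage form a *cell*. Its value $X_j$ ranges over an unknown finite set

$$S_j=\Big\{\sum_ia_ix_i:\ x_i\in\Lambda_{i,j}\Big\}\subset[-1,1].$$

The gains $a$ make $S_j$ nearly as dense as its cardinality permits, for most cells. The mixer lets those cells compensate for the others. Successive stages then learn successive residuals.

### 3.2 Gradient-based update

While stage $s$ is trained, the other stages are frozen. Write $X=X^{(s)}$ and $f^*=f(W^*)$, and let $L$ be the smoothness constant of $f$. The normalized objective and its gradient are

$$F(X):=\frac{f(\overline W)-f^*}{L\lambda_s^2},\qquad g:=\nabla F(X)=\frac{\Phi^*\nabla f(\overline W)}{L\lambda_s},\tag{3}$$

where $\Phi^*U=A^\top UA$. A *probe* of cell $j$ estimates $g_j$ by averaging $B_s$ fresh stochastic gradients at the current weight. The algorithm shakes a cell until this derivative is nearly zero. If that fails, it shakes until the old derivative reappears.

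**Algorithm 1 (Coded residual learning).** For $s=0,\dots,J-1$, make $t_*$ visits of the following form.

1. Choose a cell $j$ of stage $s$ uniformly at random. Probe it and call the result $\hat g^0$.
2. **Search.** Up to $H$ times, shake its $m$ devices and take a probe $\hat g$. End the visit as soon as $|\hat g|\le2\delta$.
3. **Restore.** Up to $H$ times, shake and probe again. End the visit as soon as $|\hat g-\hat g^0|\le2\delta$, or after the last attempt.

**Remark 1.** The algorithm uses no conductance reads, transfers between tiles, resets or fault map. The derivative identifies the old value of a cell because $F$ is strongly convex along each coordinate.

### 3.3 Analog circuit implementation

The inner sum $\sum_{s,i}\lambda_sa_iW^{(s,i)}$ is the current-summing circuit of Li et al. (2025) with different feedback resistors. The only addition is multiplication by $A^\top$ before the array and by $A$ after it. This costs $O(D^{1+\varepsilon})$ digital operations for any fixed $\varepsilon>0$.

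A rank-one gradient $vx^\top$ becomes $(A^\top v)(A^\top x)^\top$, so a probe needs one scalar accumulator. A shake consists of rank-one updates with one active row and column. The total digital storage is $O(D)$ words.

## 4 Convergence Theory for Coded Residual Learning

**Assumption 2 (Objective).** The function $f$ is $L$-smooth and $\mu$-strongly convex, and $\|W^*\|\le D$.

**Assumption 3 (Gradient noise).** Samples are independent, stochastic gradients are unbiased, and $\operatorname{Var}\langle\nabla f(W;\xi),U\rangle\le\sigma^2\|U\|^2$ for all $W,U$.

The usual bound $\sigma^2$ on the total variance implies this directional bound. The first two lemmas construct the read-out.

**Lemma 1 (Most cells attain capacity).** *Let $\rho:=\frac14\mathbb E[\max\Lambda-\min\Lambda]$. Fix $0<R<C$ and $\eta>0$. For every sufficiently large $m$ there is $a\in\mathbb R^m$ with $\|a\|_1\le1$ such that, with probability at least $1-\eta$, a cell has both of these properties:*

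- *Every point of $[-\rho,\rho]$ is within $e^{-Rm}$ of $S_j$.*
- *The initial value of the cell has magnitude at most $\eta$.*

We call such a cell *good*, and any other cell *bad*.

**Lemma 2 (Mixer).** *For $0<\varepsilon\le1/4$ there is $c_0\in(0,1/2]$ with the following property. For all large $D$, some $A\in\mathbb R^{D\times n}$ with $AA^\top=I$ and $M\le(1+\varepsilon)D^2$ satisfies*

$$\|\Phi^*U\|_1\ge c_0\sqrt M\,\|U\|\quad\text{for all }U,\qquad \|\Phi e_j\|^2\ge c_0\quad\text{for all cells }j.$$

*Here $\|\cdot\|_1$ is the entrywise norm. Multiplication by $A$ or $A^\top$ takes $O(D^{1+\varepsilon})$ operations and $O(D)$ storage.*

**Choice of parameters.** Given $\gamma\in(\gamma_*,1)$, choose $\varepsilon\in(0,1/4]$ and $R$ with $(1+2\varepsilon)\ln(1/\gamma)<R<C$. Set

$$\theta=\frac\mu L,\quad \chi=\theta c_0,\quad \alpha=\frac{\theta c_0^2}{16},\quad b=\frac{26}{\alpha\chi^2},\quad \omega=\frac{c_0^2\chi\rho}{40},\quad r=\frac{\alpha\omega}{10b},\quad \eta=\frac{r^2}{27}.$$

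None of these depends on $m$. Now let $m$ be a sufficiently large constant, and put

$$\delta=e^{-Rm},\qquad \Gamma=\gamma^{(1+2\varepsilon)m},\qquad \lambda_s=\frac3r\Gamma^s,\qquad J=\Big\lfloor\frac N{(1+2\varepsilon)m}\Big\rfloor,$$

$$t_*=\Big\lceil\frac{2M}\alpha\ln\frac1\delta\Big\rceil,\qquad H=\Big\lceil\nu^{-m}\ln\frac4{\delta^2}\Big\rceil,\qquad B_s=1+\Big\lfloor\frac{6H\sigma^2}{L^2\lambda_s^2\delta^4}\Big\rfloor.$$

The read-out uses $mJM\le\frac{1+\varepsilon}{1+2\varepsilon}ND^2$ devices.

**Lemma 3 (Descent of one stage).** *Fix types for which stage $s$ has at most $2\eta M$ bad cells. Suppose that, at the start of the stage,*

$$f(\overline W)-f^*\le Lr^2\lambda_s^2M.\tag{4}$$

*Then, with probability $1-e^{-\Omega(D)}$, the stage ends with (4) holding for $s+1$.*

**Theorem 3 (Training at capacity without reads).** *Suppose Assumptions 1–3 hold, and fix $\gamma\in(\gamma_*,1)$. There is a constant $c$, depending only on $\gamma$, $L/\mu$ and the device population, such that the following holds for all $N\ge1$ and $D\ge cN$. Algorithm 1 uses at most $ND^2$ devices and achieves*

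$$\mathcal E\le c\,\gamma^{2N}\qquad\text{with}\qquad T\le c\,D^2\Big(N+\frac{\sigma^2}{\mu^2\gamma^{2N}}\Big)$$

*stochastic gradients. Each device receives at most $c$ pulses in expectation.*

The factor $D^2$ comes from visiting one cell at a time. Reads remove it, because spare faulty devices can then serve as accumulators.

**Theorem 4 (Training at capacity and at the digital rate).** *In the setting of Theorem 3, suppose that devices can be read and that $\sigma\le\mu e^N$. With the same read-out, at most $ND^2$ devices in total, and $O(D)$ words of digital working memory, one can achieve*

$$\mathcal E\le c\,\gamma^{2N}\qquad\text{with}\qquad T\le c\Big(N^2+\frac{\sigma^2}{\mu^2\gamma^{2N}}\Big).$$

For large $N$, Theorem 2 shows that the second term in $T$ is necessary for this error, even for a digital algorithm.

**Corollary 1 (Capacity).** *Let $\mathcal E^*(N,D)$ be the infimum, over designs with $ND^2$ devices, of the worst-case error under Assumptions 1–3. If $N\to\infty$ and $D/N\to\infty$, then*

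$$-\frac1{2N}\ln\mathcal E^*(N,D)\longrightarrow\mathbb E\ln K.$$

*The limit is unchanged if only fixed linear read-outs and algorithms without conductance reads are allowed.*

The corollary follows from Theorems 2 and 3 by letting $\gamma$ decrease to $\gamma_*$. The remaining proofs are in Appendices B–E.

## 5 Conclusions and Limitations

A tile is worth $\mathbb E\log_2K$ bits of trained precision. In particular, if a fraction of the devices is stuck, the optimal design loses exactly that fraction of its exponent. Entrywise tile-by-tile correction loses the whole exponent.

These results are asymptotic, and we report no simulations. The constants are large, since the search in a cell is exponential in $m$. Algorithm 1 is serial. The method of Theorem 4 is closed-loop and is optimal in samples, with no claim about latency. Like Li et al. (2025), we analyze strongly convex objectives with ideal input and output. We also assume that levels do not drift. Attaining capacity with fully parallel updates remains open.

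# Supplementary Materials

## A Proofs of the Lower Bounds

### A.1 Proof of Theorem 1

It suffices to treat one entry. Let $w^*=\pm1$ be its target, $x_i$ its final levels, and $\bar w=\sum_ia_ix_i$.

**Part (a).** With probability $p^k$, the $k$ devices are stuck with $a_ix_i=-w^*|a_i|$. The other devices cannot outweigh them. Hence $w^*\bar w\le0$ and $|\bar w-w^*|\ge1$.

**Part (b), lower bound.** Let $\mathrm{err}^2=\mathbb E(\bar w-w^*)^2$. Define the residual $y_i=w^*-\sum_{l\le i}a_lx_l$ and the remaining range $\Sigma_i=\sum_{l>i}|a_l|$, with $\Sigma_i=0$ for $i\ge N$. Put $k=\lceil\sqrt N\rceil$.

The residual $y_i$ is independent of the later types. So, with probability at least $p^k$, devices $i+1,\dots,\min(i+k,N)$ are all stuck in the direction that enlarges it. On that event, $|\bar w-w^*|\ge\Sigma_i-2\Sigma_{i+k}$. Therefore

$$\Sigma_{i+k}\ge\tfrac12\big(\Sigma_i-p^{-k/2}\,\mathrm{err}\big)\qquad(i\ge0).$$

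Suppose $p^{-k/2}\mathrm{err}\le4^{-k}$. Since $\Sigma_0\ge1-\mathrm{err}\ge1/2$, induction gives $\Sigma_{jk}\ge\frac124^{-j}$ for all $j\le k$. This contradicts $\Sigma_{k^2}=0$. Thus $\mathrm{err}^2>(p/16)^k$.

**Part (b), upper bound.** Take $a_i=e^{-i/\sqrt N}$, with $a_0=1$. Set each working device to $\operatorname{sign}(y_{i-1})$, where $\operatorname{sign}(0)=1$. Let $z_i=1$ if device $i$ is stuck at the opposite sign, and $z_i=-1$ otherwise. The $z_i$ are independent with mean $2p-1<0$.

We have $|y_i|\le\max\{|y_{i-1}|+a_iz_i,\ a_i\}$, and so

$$|y_N|\le\max_{0\le j\le N}\Big(a_j+\sum_{i>j}a_iz_i\Big).$$

For $j\le N/2$, the sum has mean $-\Omega(a_j\sqrt N)$, while $\sum_{i>j}a_i^2=O(a_j^2\sqrt N)$. By Hoeffding's inequality, all these terms are negative except with probability $e^{-\Omega(\sqrt N)}$. The terms with $j>N/2$ are at most $Ne^{-\sqrt N/2}$. Since $|y_N|\le N+1$ always, $\mathbb Ey_N^2=e^{-\Omega(\sqrt N)}$. ∎

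### A.2 Proof of Theorem 2

Draw $W^*$ uniformly from $[-1,1]^{D\times D}$ and condition on the types. Let $I$ be the mutual information between $W^*$ and $\overline W$, and let $\mathcal E'$ be the conditional error. A Gaussian maximizes differential entropy for a given second moment, so

$$D^2\ln2-I=h(W^*\mid\overline W)\le\tfrac{D^2}2\ln(2\pi e\,\mathcal E').$$

That is, $\mathcal E'\ge\frac2{\pi e}e^{-2I/D^2}$.

The weight takes at most $\prod_iK_i$ values, so $I\le\sum_i\ln K_i$. Averaging over types and applying Jensen's inequality gives the first bound.

Each gradient is equivalent to an independent observation $W^*+\mathcal N(0,\sigma^2\mu^{-2}\mathrm{Id})$. The entries of $W^*$ have variance $1/3$, so $I\le\frac{D^2}2\ln(1+\frac{\mu^2T}{3\sigma^2})$. This gives the second bound. Finally, some fixed $W^*$ has error at least the average. ∎

## B Proof of Lemma 1

All asymptotics in this section are as $m\to\infty$.

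Call a device *usable* if $K\ge2$ and its levels are at least $\Delta$ apart. By monotone convergence, we can fix $\Delta\in(0,1]$ with $\mathbb E[\ln K;\ \text{usable}]>R$. Let $\beta>0$ be the probability of being usable. Write $s_i=\max\Lambda_i-\min\Lambda_i$ and $\bar s=\mathbb Es_i=4\rho$. A usable device has $s_i\in[\Delta,2]$.

Put $w=m^{0.55}$, $k=\lceil m^{0.9}\rceil$ and $k'=\lceil m^{0.95}\rceil$. Split the devices into four groups, and draw unnormalized gains independently of each other and of the types.

| Group | Size | Gains |
|---|---|---|
| $I_1$ | $m-2k-2k'$ | uniform on $[-1,1]$ |
| $I_2$ | $k$ | uniform on $[-6w/\Delta,6w/\Delta]$ |
| $I_3$ | $k$ | uniform on $[-w,w]$ |
| $I_4$ | $2k'$ | $+w$ on one half, $-w$ on the other |

The first three groups have total absolute gain at most $m+7kw/\Delta=o(k'w)$. Hence $\|a\|_1\le3k'w$ for large $m$.

By the law of large numbers, the types have the following properties with probability $1-o(1)$:

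- The usable devices of $I_1$ have at least $Q:=\lceil e^{Rm}\rceil$ joint configurations.
- Each of $I_2$ and $I_3$ contains at least $\beta k/2$ usable devices.
- The largest sum attainable by $I_4$ is at least $\frac78\bar sk'w$, and the smallest is at most $-\frac78\bar sk'w$.
- The initial sum of $I_4$ has magnitude at most $\eta k'w$.

Fix such types. Probabilities in Steps 1–3 refer to the gains.

**Step 1: many separated sums.** Fix $Q$ configurations of $I_1$ that differ only on usable devices. Put $\tau=\Delta/(Qm^{0.05})$.

Two configurations differ by at least $\Delta$ in some coordinate. Conditioning on the other gains shows that their sums are within $2\tau$ with probability at most $2\tau/\Delta$. A given sum therefore has another within $2\tau$ with probability at most $2m^{-0.05}$. By Chebyshev's inequality, it lies outside $[-w,w]$ with probability at most $m^{-0.1}$.

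By Markov's inequality, with probability $1-o(1)$, at least $Q/2$ sums have neither defect. Let $E_1$ be the union of the intervals of radius $\tau$ around these sums. The intervals are disjoint, so

$$E_1\subset[-2w,2w],\qquad |E_1|\ge\Delta m^{-0.05}.$$

**Step 2: covering almost all of an interval.** Let $E_2=\bigcup_i(E_1+a_is_i)$, over usable $i\in I_2$. The shifts are independent and have density at least $\Delta/(24w)$ on $[-6w,6w]$. A fixed $y\in[-4w,4w]$ therefore lies outside $E_2$ with probability at most

$$\exp\Big(-\frac{\beta k}2\cdot\frac{\Delta^2m^{-0.05}}{24w}\Big)=\exp(-\Omega(m^{0.3})).$$

Integrate over $y$ and apply Markov's inequality. With probability $1-o(1)$,

$$\big|[-4w,4w]\setminus E_2\big|\le\exp(-m^{0.25}).$$

**Step 3: removing the gaps.** Let $E_3=\bigcup_i(E_2+a_is_i)$, over usable $i\in I_3$. These shifts have magnitude at most $2w$ and density at most $1/(2w\Delta)\le1$. A fixed $y\in[-2w,2w]$ lies outside $E_3$ with probability at most

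$$\exp(-m^{0.25}\beta k/2)=\exp(-\Omega(m^{1.15})).$$

Since $\tau=e^{-O(m)}$, with probability $1-o(1)$ the uncovered part of $[-2w,2w]$ has measure less than $\tau$. Every point of this interval is then within $\tau$ of $E_3$.

Put $y_0=\sum_{i\in I_2\cup I_3}a_i\min\Lambda_i$, so that $|y_0|=o(k'w)$. The shift $a_is_i$ corresponds to raising device $i$ from its lowest level to its highest. Thus every point of $y_0+[-2w,2w]$ is within $2\tau$ of a sum attainable by the first three groups.

**Step 4: extending the range.** Switching one device at a time takes $I_4$ from its smallest sum to its largest in steps of at most $2w$. If $|y|\le\frac34\bar sk'w$, then $y-y_0$ is within $2w$ of one of these sums. Hence $y$ is within $2\tau$ of a sum attainable by the whole cell.

Divide all gains by $3k'w$. The covered interval becomes $[-\rho,\rho]$, the resolution is at most $e^{-Rm}$, and the initial value has magnitude at most $\eta/3+o(1)$.

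The cell is therefore good with probability $1-o(1)$ over gains and types. Some fixed gain vector does at least as well as this average. ∎

## C Proof of Lemma 2

Call a subspace of $\mathbb R^l$ *$\kappa$-spread* if all its vectors satisfy $\|y\|_1\ge\kappa\sqrt l\,\|y\|$. We use two published facts.

1. For each $t<1$ there is $\kappa>0$ such that a uniformly random subspace of $\mathbb R^l$ of dimension at most $tl$ is $\kappa$-spread with probability tending to one as $l\to\infty$ (Kashin, 1977; Szarek, 1978).
2. The tensor product of a $\kappa$-spread and a $\kappa'$-spread subspace is $\kappa\kappa'$-spread (Indyk and Szarek, 2010, Proposition 1).

Let $k=\lceil1/\varepsilon\rceil$ and choose $\varepsilon'>0$ with $(1+\varepsilon')^{2k}<1+\varepsilon$. Put $d=\lceil D^{1/k}\rceil$ and $l=\lceil(1+\varepsilon')d\rceil$. Let $A_0$ consist of the first $d$ rows of a uniformly random orthogonal $l\times l$ matrix.

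Restrict a column of $A_0$ to its first $d-1$ entries. Its squared norm has the distribution $\mathrm{Beta}(\frac{d-1}2,\frac{l-d+1}2)$, whose mean exceeds $3/4$ for large $D$. It is below $1/2$ with probability $e^{-\Omega(l)}$. We can therefore fix $A_0$ so that all these squared norms are at least $1/2$ and its row space is $\kappa$-spread.

Since $(d-1)^k<D\le d^k$, we can form $A$ from $D$ rows of $A_0^{\otimes k}$, including all rows indexed by $\{1,\dots,d-1\}^k$. These rows are orthonormal, and $M=l^{2k}\le(1+\varepsilon)D^2$ for large $D$.

Every column of $A$ has squared norm at least $2^{-k}$. By the second fact, the range of $\Phi^*$ is $\kappa^{2k}$-spread. So $c_0=\min\{\kappa^{2k},4^{-k}\}$ works. Applying the tensor factors one at a time takes $O(kl^{k+1})=O(D^{1+\varepsilon})$ operations and $O(D)$ storage. ∎

## D Proofs of Lemma 3 and Theorem 3

Unless stated otherwise, constants in Appendices D and E may depend on $\gamma$, $L/\mu$ and the device population, and hence on $m$. They do not depend on $D$, $N$, $s$ or $\sigma$. We take $m$ large enough that $\delta\le\rho/4$.

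The map $\Phi^*$ is an isometry. So the function $F$ in (3) is $1$-smooth, is $\chi$-strongly convex along each coordinate, and satisfies

$$2\theta F\le\|g\|^2\le2F.\tag{5}$$

Put $u=F(X)/M$ and $\ell=\|X\|_1/M$. By (5), $\|g\|_1/M\le\sqrt{2u}$. Call $X$ *safe* if $\ell\le\omega$ and $\sqrt u\le\omega$.

### D.1 Useful lemmas

**Lemma 4 (Free cells carry the gradient).** *Let $X$ be safe, and let $\mathcal B$ be any set of at most $c_0^2M/8$ cells. Call $j$ free if $j\notin\mathcal B$, $|X_j|\le\rho/2$ and $|g_j|\le\chi\rho/2$. Then*

$$\sum_{j\ \mathrm{free}}g_j^2\ge8\alpha F(X).$$

*Proof.* By Markov's inequality, the fraction of cells that are not free is at most

$$\frac{c_0^2}8+\frac{2\omega}\rho+\frac{3\omega}{\chi\rho}\le\frac{c_0^2}4.$$

By Cauchy–Schwarz, these cells contribute at most $\frac{c_0}2\sqrt M\|g\|$ to $\|g\|_1$. The vector $g$ lies in the range of $\Phi^*$, so Lemma 2 leaves at least $\frac{c_0}2\sqrt M\|g\|$ for the free cells. Another application of Cauchy–Schwarz, followed by (5), gives $\sum_{\mathrm{free}}g_j^2\ge\frac{c_0^2}4\|g\|^2\ge8\alpha F$. ∎

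**Lemma 5 (The iterates remain safe).** *Let $h\in(0,1]$, $t_h=\lceil2\ln(1/\delta)/(\alpha h)\rceil$ and $c_1=\sqrt{b/\alpha+3}$. Suppose $\ell_0\le r$ and $\sqrt{u_0}\le r$. Suppose that, whenever $t<t_h$ and $X_t$ is safe,*

$$u_{t+1}\le(1-\alpha h)u_t+hb\delta^2+\zeta_t,\qquad \ell_{t+1}\le\ell_t+hb(\sqrt{u_t}+\delta)+\zeta_t'.\tag{6}$$

*Suppose also that all partial sums of $(\zeta_t)$ and $(\zeta_t')$ have magnitude at most $\delta^2$. If $\delta$ is sufficiently small in terms of $\alpha,b,\omega$, then $u_{t_h}\le c_1^2\delta^2$.*

*Proof.* The point $X_0$ is safe. Assume that $X_0,\dots,X_{t-1}$ are safe. Summation by parts bounds $|\sum_{l<i}(1-\alpha h)^{i-1-l}\zeta_l|$ by $2\delta^2$. Thus, for $i\le t$,

$$u_i\le r^2e^{-\alpha hi}+(b/\alpha+2)\delta^2.\tag{7}$$

In particular, $\sqrt{u_i}\le re^{-\alpha hi/2}+c_1\delta\le\omega$ for small $\delta$. Since $h\sum_{i\ge0}e^{-\alpha hi/2}\le4/\alpha$,

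$$\ell_t\le r+\frac{4br}\alpha+b(c_1+1)\Big(\frac2\alpha\ln\frac1\delta+1\Big)\delta+\delta^2.$$

The first two terms sum to at most $\omega/2$, and the others tend to zero with $\delta$. So $X_t$ is safe. By induction, (7) holds at $i=t_h$, which proves the claim. ∎

### D.2 Proof of Lemma 3

Since at most $2\eta M$ cells are bad, the initial state of the stage satisfies

$$\|X_0\|^2\le(\eta^2+2\eta)M\le r^2M/9.\tag{8}$$

Hence $\ell_0\le r$. Hypothesis (4) says that $\sqrt{u_0}\le r$.

**One visit.** Let $\phi$ be the restriction of $F$ to the visited coordinate $j$. Call the visit *regular* if the following hold:

- Every probe has error at most $\delta$.
- If some $z\in S_j$ has $|\phi'(z)|\le\delta$, the search ends by passing its test.
- If the restore phase is entered, it ends by passing its test.

There are at most $3H$ probes, each with variance at most $\sigma^2/(L^2\lambda_s^2B_s)$. By Chebyshev's inequality, the first condition fails with probability at most $\delta^2/2$.

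With accurate probes, a configuration with value $z$ passes the search test, and the starting configuration passes the restore test. Each shake produces a prescribed configuration with probability at least $\nu^m$. The visit is therefore irregular with probability at most

$$\delta^2/2+2(1-\nu^m)^H\le\delta^2.$$

Let $d$ and $\Delta F$ be the changes in $X_j$ and $F$. There are three cases.

*A regular visit ends in the search.* The final derivative has magnitude at most $3\delta$. Smoothness gives $\min_{\mathbb R}\phi\le\phi(X_j)-g_j^2/2$. Strong convexity then gives

$$\Delta F\le-\frac{g_j^2}2+\frac{9\delta^2}{2\chi},\qquad |d|\le\frac{|g_j|+3\delta}\chi.$$

*A regular visit ends in the restore phase.* The final derivative is within $4\delta$ of $g_j$, so

$$|d|\le\frac{4\delta}\chi,\qquad \Delta F\le\frac{4\delta|g_j|}\chi+\frac{8\delta^2}{\chi^2}.$$

*The visit is irregular.* We use the bounds $|d|\le2$ and $|\Delta F|\le2|g_j|+2$, which hold for every visit.

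**Expected descent.** Let $X$ be safe, and apply Lemma 4 with $\mathcal B$ the set of bad cells. For a free cell, the minimizer of $\phi$ is within $|g_j|/\chi\le\rho/2$ of $X_j$, so it lies in $[-\rho,\rho]$. Some $z\in S_j$ is within $\delta$ of it, and then $|\phi'(z)|\le\delta$. Thus a regular visit to a free cell ends in the search.

A visit is regular with probability at least $1/2$. Averaging over $j$ gives

$$\begin{aligned}
\mathbb E[\Delta F]&\le-2\alpha u+\Big(\frac{4\delta}\chi+2\delta^2\Big)\sqrt{2u}+\frac{8\delta^2}{\chi^2}+2\delta^2\\
&\le-2\alpha u+\frac{8\delta}\chi\sqrt u+\frac{10\delta^2}{\chi^2}\\
&\le-\alpha u+b\delta^2.
\end{aligned}$$

The last step uses $8\delta\sqrt u/\chi\le\alpha u+16\delta^2/(\alpha\chi^2)$. Similarly,

$$\mathbb E|d|\le\frac{\sqrt{2u}+4\delta}\chi+2\delta^2\le b(\sqrt u+\delta).$$

Therefore (6) holds with $h=1/M$ and the martingale differences $\zeta_t=u_{t+1}-\mathbb E_tu_{t+1}$ and $\zeta'_t=\ell_{t+1}-\mathbb E_t\ell_{t+1}$.

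**Concentration.** Throughout the stage, whether or not $X$ is safe,

$$\|g\|\le\|\nabla F(X_0)\|+\|X-X_0\|\le3\sqrt M.$$

The bounds valid for every visit show that both differences have magnitude at most $16/\sqrt M$ and conditional variance at most $80/M^2$.

Freedman's inequality (1975) states that a martingale $Z_t$ starting at zero, with increments bounded by $q$ and total conditional variance at most $v$, satisfies

$$\Pr\big(\max_t|Z_t|\ge x\big)\le2\exp\Big(-\frac{x^2}{2v+2qx}\Big).$$

Here $t_*=O(M)$, so $v=O(1/M)$ and $q=16/\sqrt M$. Taking $x=\delta^2$ shows that Lemma 5 applies except with probability $e^{-\Omega(\sqrt M)}=e^{-\Omega(D)}$.

The stage then ends with $f(\overline W)-f^*\le L\lambda_s^2c_1^2\delta^2M$. As $m\to\infty$, we have $\delta/\Gamma\to0$, while $c_1$ and $r$ stay fixed. So $c_1\delta\le r\Gamma$ for large $m$, which gives (4) for $s+1$. ∎

### D.3 Proof of Theorem 3

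If $J=0$, then $N$ is bounded by a constant and $\overline W=0$ suffices. Assume $J\ge1$.

By Hoeffding's inequality, every stage has at most $2\eta M$ bad cells, except with probability $Je^{-2\eta^2M}$. Take $m$ large enough that $\Gamma/(1-\Gamma)\le r/3$. By (8) and $D\le\sqrt M$, the initial weight satisfies

$$\|\overline W-W^*\|\le\lambda_0\sqrt M\Big(\frac r3+\frac\Gamma{1-\Gamma}\Big)+D\le\lambda_0r\sqrt M.$$

Smoothness gives (4) for $s=0$. Applying Lemma 3 to each stage gives (4) for $s=J$, except with total probability $Je^{-\Omega(D)}$. Strong convexity then yields

$$\|\overline W-W^*\|^2\le18\,\Gamma^{2J}M/\theta.$$

In all outcomes, $\|\overline W-W^*\|=O(D)$. Also $\gamma^N\le\Gamma^J\le\gamma^N/\Gamma$. Hence

$$\mathcal E=O\big(\gamma^{2N}+Ne^{-\Omega(D)}\big),$$

which is $O(\gamma^{2N})$ when $D\ge cN$ and $c$ is large.

The number of gradients is at most $3Ht_*\sum_sB_s$. Summing the geometric series gives the stated bound on $T$. Each cell receives $t_*/M=O(1)$ visits in expectation, and each visit uses at most $2H$ shakes. ∎

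## E Proof of Theorem 4

We may assume that $N$ exceeds any fixed constant, since otherwise the untrained weight satisfies the claim. The read-out leaves $\frac\varepsilon{1+2\varepsilon}ND^2$ devices unused. We turn these into registers and replace the visits of Algorithm 1 by steps that update all cells from one gradient estimate. The controller can access individual entries of the current transformed gradient, as in Section 3.3.

**Registers from faulty devices.** We use the defect-masking idea of Kuznetsov and Tsybakov (1974). Since $C>0$, there is a threshold $\vartheta$ with

$$\beta':=\Pr(\min\Lambda<\vartheta<\max\Lambda)>0.$$

Call a device *switchable* if it has levels on both sides of the test "level $>\vartheta$", and let $y_i\in\{0,1\}$ be the result of that test. Devices are switchable with probability at least $\beta'$.

A register of $l$ bits consists of $\lceil4l/\beta'\rceil$ devices. Its content is $Py$ modulo 2, for a fixed binary matrix $P$ with $l$ rows. Call it *working* if the columns belonging to switchable devices have rank $l$. A working register can be set to any content.

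At least $2l$ devices are switchable, except with probability $e^{-l/2}$. For random $P$, their columns then have rank $l$, except with probability $2^{-l}$. Thus, for large $l$, some fixed $P$ makes a register work with probability at least $1-\eta$.

To write, the controller finds the switchable devices by shaking and reading. It checks the rank, solves the linear system, and shakes each device until it shows the required bit. It skips registers that do not work, so it retains no fault map.

Each attempt to observe a given attainable level or cell value succeeds with probability at least $\nu^m$. Allow $O(N+\ln(DT))$ attempts per search. By a union bound, no search in the run misses an attainable outcome, except with probability $\gamma^{2N}$. This exception contributes $O(\gamma^{2N})$ to $\mathcal E$, so we analyze the process in which searches never miss.

**Estimating the gradient.** Let $[x]$ denote clipping to $[-3,3]$. One sample of $g_j$ has variance at most $v^2:=\sigma^2/(L\lambda_s)^2$. Put $B=1+\lfloor128v^2/\delta^2\rfloor$.

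A batch consists of $B$ samples. Clip each to $[-12B,12B]$ and round it to a multiple of $\delta/4$. Average the results, apply $[\cdot]$, and round again.

By Chebyshev's inequality, with probability at least $3/4$, the mean noise has magnitude at most $\delta/4$ and every individual noise has magnitude at most $3B$. On this event, if $|g_j|\le6B$, no sample is clipped. If $|g_j|>6B$, every clipped sample has the sign of $g_j$ and magnitude at least 3. In both cases the batch result is within $\delta$ of $[g_j]$.

Let $\hat g_j$ be the median of $k_s$ batches, where $k_s=O(J-s)$ is odd and $e^{-k_s/8}\le\Gamma^{3(J-s)}$. Call $j$ *inaccurate* if $|\hat g_j-[g_j]|>\delta$. By Hoeffding's and Markov's inequalities,

$$\Pr(\text{more than }\delta^2M\text{ cells are inaccurate})\le\delta^{-2}\Gamma^{3(J-s)}.\tag{9}$$

No independence between cells is needed.

**Memory.** Since $\sigma\le\mu e^N$, we have $\ln B=O(N)$. Computing one median therefore takes $O(N)$ bits, and keeping its result takes $O(1)$ bits.

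Assign one register to each group of $q$ cells. It handles its cells in $q$ rounds, with all registers sharing the same samples and $X$ held fixed. Its length is $\Theta(N)+O(q)$, with constants independent of $q$. The registers use $O(MN/q+M)$ devices in total. They fit in the spare devices when $q$ is a large constant and $N$ is large.

Except with probability $e^{-\Omega(D^2)}$, at most $3\eta M$ cells have a register that does not work. The controller needs $O(N^2)$ bits to store $P$ and solve one system. Since $N\le D$, this fits in $O(D)$ words of $O(N+\ln D)$ bits.

**One step.** For each cell with a working register, read $X_j$ and search for a value within $\delta$ of $X_j-\hat g_j$. If none exists, restore $X_j$. Leave the other cells unchanged. Let $d_j$ be the displacement. Smoothness gives

$$F(X+d)-F(X)\le\sum_j\big(g_jd_j+d_j^2/2\big).$$

Suppose the search succeeds at an accurate cell. Then $|\hat g_j|\le2+\delta$, so $|[g_j]|<3$ and $[g_j]=g_j$. Hence $|d_j+g_j|\le2\delta$, and its summand is at most $2\delta^2-g_j^2/2$. Any other accurate cell contributes zero. An inaccurate cell contributes at most $2|g_j|+2$.

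Assume that $X$ is safe and the event in (9) does not occur. Let $\mathcal B$ contain the bad cells, the inaccurate cells and the cells without a working register. Then

$$|\mathcal B|\le(5\eta+\delta^2)M\le c_0^2M/8$$

for large $m$. A free cell has $|X_j-\hat g_j|\le\rho/2+\rho/4+\delta\le\rho$, so its search succeeds. Lemma 4 and Cauchy–Schwarz now give

$$u'\le(1-4\alpha)u+2\delta\sqrt{2u}+4\delta^2\le(1-\alpha)u+b\delta^2,$$

$$\ell'\le\ell+\sqrt{2u}+2\delta+2\delta^2\le\ell+b(\sqrt u+\delta).$$

This is (6) with $h=1$ and $\zeta_t=\zeta_t'=0$. By Lemma 5, the constant number $t_1$ of such steps takes (4) from $s$ to $s+1$. The initial condition and the bound on bad cells are as in Appendix D.3.

**Error and sample count.** By (9), the first estimation failure occurs in stage $s$ with probability $O(\Gamma^{3(J-s)})$. At the start of that stage, the distance to $W^*$ is $O(\lambda_sD)$. All later changes to the weight also total $O(\lambda_sD)$. Therefore

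$$\mathcal E=O\Big(\gamma^{2N}+\sum_{s<J}\Gamma^{2s}\Gamma^{3(J-s)}+Ne^{-\Omega(D^2)}\Big)=O(\gamma^{2N}).$$

Stage $s$ uses $t_1qk_sB$ gradients. In total,

$$T=O\Big(\sum_{s<J}(J-s)\Big(1+\frac{\sigma^2}{L^2\lambda_s^2}\Big)\Big)=O\Big(N^2+\frac{\sigma^2}{\mu^2\gamma^{2N}}\Big).\qquad∎$$
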